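# Efficiency of Bayes estimators under metric losses and Hilbert's fourth problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayes estimators under locally polynomial losses have a limit law even when the loss is not translation invariant. We ask which of these losses make the estimator efficient in every regular model. We answer this for powers $\rho^p$, $p\ge1$, of a locally bi-Lipschitz metric that is directionally differentiable or is a length metric. For $p>1$, the tangent metrics at the true parameter must be norms. For $p=1$, they must solve Hilbert's fourth problem: straight lines must be shortest paths. These conditions are also sufficient, and if they fail, efficiency fails for almost every Fisher information matrix. The proof rests on a characterization of normed and projective metrics by the Fréchet means of Gaussian measures. Counterexamples show that neither "$p\ge1$" nor "almost every" can be removed.

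## 1 Introduction

In a regular parametric model, the Bernstein–von Mises (BvM) theorem replaces the rescaled posterior by a Gaussian distribution $\mathcal N_d(Y,\Sigma)$, where $\Sigma$ is the inverse Fisher information and $Y\sim\mathcal N_d(0,\Sigma)$. If the loss is a symmetric bowl-shaped function of $t-\vartheta$, the lemma of Anderson (1955) shows that the Gaussian risk is smallest at $Y$. This is the classical reason why Bayes estimators are efficient (van der Vaart, 1998, Chapter 10).

Requadt, Li and Munk (2025, Theorem 2) removed translation invariance from the convergence theory. For losses locally comparable to $\|t-\vartheta\|^p$, they showed that $n^{1/2}(\hat\theta_n-\vartheta_0)$ converges weakly to
$$
G=\arg\min_t\int\ell_0(t,h)\,\mathrm d\mathcal N_d(Y,\Sigma)(h),
$$
where $\ell_0$ is a directional derivative of the loss and the minimizer is assumed unique. They obtain $G=Y$ for locally quadratic losses and in several further examples, in all of which $\ell_0$ is again translation invariant. Their theory allows many other derivatives, and so raises a question: *for which losses is $G=Y$, whatever the model?*

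Results on neighbouring questions do not settle this. Losses whose risk is minimized at the mean, or at the median, of *every* distribution have been characterized by Savage (1971), Banerjee, Guo and Wang (2005) and Gneiting (2011); see also Fissler and Ziegel (2019). Those arguments use mixtures or point masses. The Gaussian family contains neither, and it does not distinguish the mean from the median. For Fréchet means, symmetry of the space is known to be sufficient for a symmetric law to have its mean at the centre (McCormack and Hoff, 2021; Aveni, Bladt and Mukherjee, 2024). Nondifferentiable functionals are known to obstruct regular estimation (Hirano and Porter, 2012). We will see, however, that some nondifferentiable losses are harmless. We are not aware of an earlier necessary and sufficient condition.

The paper contains three results.

(i) For $\ell=\rho^p$, efficiency in all regular models is equivalent to an explicit midpoint condition (Theorem 1). It says that the tangent metrics are normed if $p>1$ and projective if $p=1$. A simpler criterion holds for convex losses (Proposition 2).

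(ii) If the centres of sufficiently many Gaussian measures are their Fréchet $p$-means, then the metric is infinitesimally normed or projective (Theorem 2). No smoothness is assumed beyond a bi-Lipschitz bound.

(iii) The characterization fails for every $p<1$, and it fails without the triangle inequality (Proposition 3). In dimension $d\ge4$, efficiency in one model does not imply efficiency in all (Proposition 4).

*Organization of the paper.* Section 2 reduces efficiency to a property of Gaussian risks. Sections 3 and 4 treat metric and convex losses. Section 5 gives examples and counterexamples, and Section 6 lists what remains open. Proofs are in the supplement.

*Notation.* The Euclidean norm is $\|\cdot\|$, and $B_\varepsilon$ is the closed ball of radius $\varepsilon$ about $\vartheta_0$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Gradients in the first and second argument are $\nabla_1$ and $\nabla_2$. Sets of symmetric matrices carry Lebesgue measure. The Fourier transform is $\hat\psi(\xi)=\int e^{-i\xi s}\psi(s)\,\mathrm ds$.

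## 2 Setting and preparatory results

Let $\vartheta_0$ be an interior point of $\Theta\subseteq\mathbb R^d$, and let $\ell:\Theta^2\to[0,\infty)$ be measurable. The following is assumed throughout.

**Assumption 1** (Locally polynomial loss). There are $\delta_0>0$ and $0<p\le\bar p$ such that $\ell(t,\vartheta)\asymp\|t-\vartheta\|^p$ on $B_{\delta_0}\times B_{\delta_0}$, and $\ell(t,\vartheta)\lesssim1+\|\vartheta\|^{\bar p}$ on $B_{\delta_0}\times\Theta$.

### 2.1 Regular experiments

A *regular experiment* consists of a dominated i.i.d. model, a prior and a Bayes estimator $\hat\theta_n$ for $\ell$, with the following properties.

- The model is differentiable in quadratic mean at $\vartheta_0$, with nonsingular Fisher information $\Sigma^{-1}$. For each $\varepsilon>0$, there are uniformly consistent tests of $\vartheta_0$ against $\|\vartheta-\vartheta_0\|\ge\varepsilon$.
- The prior has a finite $\bar p$-th moment and a density that is continuous and positive near $\vartheta_0$.
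- The estimator $\hat\theta_n$ is consistent at $\vartheta_0$.

Conditions for consistency are given by Requadt et al. (2025, Proposition 2). All probability statements refer to sampling from $\vartheta_0$.

Let $Q_n$ be the posterior law of $n^{1/2}(\theta-\vartheta_0)$, and let $\Delta_n$ be $n^{-1/2}\Sigma$ times the sum of the scores. Then $\Delta_n$ converges weakly to $Y\sim\mathcal N_d(0,\Sigma)$, and
$$
\int(1+\|h\|^{\bar p})\,\mathrm d\,|Q_n-\mathcal N_d(\Delta_n,\Sigma)|(h)\to0\quad\text{in probability}.\tag{1}
$$
This combines Theorem 10.1 of van der Vaart (1998) with the posterior tail estimate in the proof of his Theorem 10.8. We call $\hat\theta_n$ *efficient* if
$$
n^{1/2}(\hat\theta_n-\vartheta_0)-\Delta_n\to0\quad\text{in probability}.
$$
Equivalently, it is best regular (ibid., Lemma 8.14).

### 2.2 Tangent losses and a reflection identity

Put $\ell^\varepsilon(t,h)=\varepsilon^{-p}\ell(\vartheta_0+\varepsilon t,\vartheta_0+\varepsilon h)$. A *tangent loss* is a continuous function $\ell_0$ that is the locally uniform limit of $\ell^{\varepsilon_k}$ along some sequence $\varepsilon_k\downarrow0$. If $\ell^\varepsilon$ itself converges in this sense, we call $\ell$ *directionally differentiable*. Define
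$$
R(t;y,\Sigma)=\int\ell_0(t,h)\,\mathrm d\mathcal N_d(y,\Sigma)(h),
$$
$$
\mathcal S(\ell_0)=\{\Sigma\succ0:\ y\text{ minimizes }R(\cdot\,;y,\Sigma)\text{ for every }y\in\mathbb R^d\}.
$$
The set $\mathcal S(\ell_0)$ is relatively closed. The next result adapts the argmin argument of Requadt et al. (2025) to subsequences and to minimizers that need not be unique.

**Proposition 1.** Consider a regular experiment.

(i) If $\hat\theta_n$ is efficient, then $\Sigma\in\mathcal S(\ell_0)$ for every tangent loss $\ell_0$.

(ii) Suppose that every sequence $\varepsilon_k\downarrow0$ has a subsequence producing a tangent loss. If $y$ is the unique minimizer of $R(\cdot\,;y,\Sigma)$ for all $y$ and all tangent losses, then $\hat\theta_n$ is efficient.

Varying $\Sigma$ turns the first-order condition for the risk into a pointwise identity.

**Lemma 1** (Reflection identity). Let $\ell_0$ be continuous with $0\le\ell_0(t,h)\lesssim\|t-h\|^p$. Suppose that on each compact set, $\ell_0(\cdot,h)$ is Lipschitz with constant $\lesssim1+\|h\|^p$. If $\mathcal S(\ell_0)$ has positive measure, then
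$$
\nabla_1\ell_0(y,y+u)+\nabla_1\ell_0(y,y-u)=0\quad\text{for almost every }(y,u).\tag{2}
$$

## 3 Efficiency of Bayes estimators under metric losses

A metric $\rho$ on $\mathbb R^d$ is *normed* if $\rho(t,h)$ is a norm of $t-h$. It is *projective* if
$$
\rho(a,b)=\rho(a,c)+\rho(c,b)\quad\text{for every }c\text{ on the segment }[a,b].
$$
Describing the continuous projective metrics is Hilbert's fourth problem; see Papadopoulos (2014) for the work of Hamel, Busemann and Pogorelov. The class is much larger than that of norms. For instance, the mass that a measure on hyperplanes assigns to those separating $a$ from $b$ is a projective metric, under mild nondegeneracy conditions.

**Theorem 1** (Characterization of efficiency). Let $p\ge1$, and let $\ell=\rho^p$ for a metric $\rho$ on $\Theta$, where $p$ is also the exponent in Assumption 1. Suppose that $\ell$ is directionally differentiable, or that $\rho$ is a length metric inducing the Euclidean topology. Consider the condition
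$$
\sup_{a,b\in B_\varepsilon}\Big\{2^{p-1}\Big[\ell\big(a,\tfrac{a+b}2\big)+\ell\big(\tfrac{a+b}2,b\big)\Big]-\ell(a,b)\Big\}=o(\varepsilon^p),\qquad\varepsilon\downarrow0.\tag{M}
$$

(i) Condition (M) holds if and only if every tangent loss is a projective metric (for $p=1$), or the $p$-th power of a normed metric (for $p>1$).

(ii) If (M) holds, then $\hat\theta_n$ is efficient in every regular experiment.

(iii) If (M) fails, there is a relatively closed cone $\mathcal E$ of positive definite matrices, of measure zero, such that $\hat\theta_n$ is not efficient in any regular experiment with $\Sigma\notin\mathcal E$. For $d=1$, this cone is empty.

The rescaled metrics are uniformly Lipschitz, so directional differentiability here is exactly condition (iii) of Requadt et al. (2025, Proposition 3). For length metrics, no limit is assumed.

If $\rho$ is bi-Lipschitz to the Euclidean metric on an open set, then (M) holds almost everywhere in that set, by the metric differentiability theorem of Kirchheim (1994). Theorem 1 decides what happens at the remaining parameters, such as kinks and ties.

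The main work lies in part (iii), which follows from a geometric theorem. Call $\rho$ *homogeneous* if $\rho(\lambda t,\lambda h)=\lambda\rho(t,h)$ for all $\lambda>0$, and *geodesic* if any two points have a metric midpoint.

**Theorem 2** (Rigidity). Let $p\ge1$, and let $\rho$ be a metric on $\mathbb R^d$ with $\rho(t,h)\asymp\|t-h\|$. Suppose that $\mathcal S(\rho^p)$ has positive measure. Then there is a metric $\rho_*\ge\rho$, projective if $p=1$ and normed if $p>1$, such that
$$
\rho_*(t,h)-\rho(t,h)=o(\|t-h\|)\quad\text{uniformly as }\|t-h\|\to0.\tag{3}
$$
If $\rho$ is homogeneous or geodesic, then $\rho=\rho_*$.

This has a finite-sample consequence. Take a geodesic bi-Lipschitz metric, and consider Gaussian location models with Gaussian priors. The Bayes estimator under $\rho^p$ equals the posterior mean in all these models exactly when $\rho$ is projective ($p=1$) or normed ($p>1$).

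The last conclusion of Theorem 2 needs its extra hypothesis. For $\rho(t,h)=\|t-h\|+\min(1,\|t-h\|)$, Anderson's lemma puts every $\Sigma$ in $\mathcal S(\rho^p)$, but $\rho_*(t,h)=2\|t-h\|$.

The proof reads (2) as a discrete Euler–Lagrange equation, in the sense of Marsden and West (2001), which is solved by arithmetic progressions. This yields a conservation law for the low frequencies of the loss along lines. The law forces the local averages of the nonnegative defect in (M) to be independent of position. They are also summable over dyadic scales, which gives (3).

## 4 Efficiency of Bayes estimators under convex losses

For convex losses, which need not be symmetric, the reflection identity is the only obstruction.

**Proposition 2.** Suppose that $\ell$ is directionally differentiable and that $\ell_0(\cdot,h)$ is convex for every $h$. Then parts (ii) and (iii) of Theorem 1 hold with (M) replaced by
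$$
\ell_0(t,y+u)+\ell_0(t,y-u)\ge\ell_0(y,y+u)+\ell_0(y,y-u)\quad\text{for all }t,y,u.\tag{4}
$$

## 5 Examples

### 5.1 Losses with a kink

**Example 1.** Let $g:\mathbb R^d\to\mathbb R$ be Lipschitz and positively homogeneous. Take $\vartheta_0=0$ and
$$
\rho(t,\vartheta)=\|t-\vartheta\|+|g(t)-g(\vartheta)|.
$$
This metric is its own tangent. It is projective exactly when $g$ is monotone on every line, and normed exactly when $g$ is linear.

For $g(\vartheta)=\max(\vartheta_1,0)$, the loss $\rho$ therefore gives efficiency in every regular experiment, while $\rho^2$ fails for almost every $\Sigma$. For $g(\vartheta)=\max(\vartheta_1,\vartheta_2)$, every power $p\ge1$ fails for almost every $\Sigma$.

### 5.2 Wasserstein loss at a tie

**Example 2.** Two strata have known weights $w\in(0,1/2)$ and $1-w$, and effects $\vartheta_1,\vartheta_2$. To estimate the distribution of effects $\Lambda_\vartheta=w\delta_{\vartheta_1}+(1-w)\delta_{\vartheta_2}$, take $\rho(t,\vartheta)=W_p(\Lambda_t,\Lambda_\vartheta)$.

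Write $\mu=w\vartheta_1+(1-w)\vartheta_2$ and $s=\vartheta_2-\vartheta_1$. The quantile function of $\Lambda_\vartheta$ is $\mu+s_+\psi_++s_-\psi_-$, where
$$
\psi_+=\mathbb 1_{(w,1)}-(1-w),\qquad\psi_-=\mathbb 1_{(1-w,1)}-w.
$$
The functions $1,\psi_+,\psi_-$ are linearly independent, so $\rho$ is bi-Lipschitz. It is homogeneous about any point with $s=0$. It is not projective, because $\|\psi_+-\psi_-\|_{L^p}<\|\psi_+\|_{L^p}+\|\psi_-\|_{L^p}$. Hence Theorem 1(iii) applies at ties, for all $p\ge1$.

For $p=2$ the limit is explicit. We have $\|\psi_\pm\|_{L^2}^2=w(1-w)$ and $\langle\psi_+,\psi_-\rangle=w^2$. Let $S=Y_2-Y_1\sim\mathcal N(0,\sigma^2)$. Minimizing the Gaussian risk separately over $s\ge0$ and $s\le0$ gives
$$
G_2-G_1=\operatorname{sgn}(S)\Big\{|S|+\frac1{1-w}\int(\sigma z-|S|)_+\,\mathrm d\mathcal N(0,1)(z)\Big\}.
$$
The expression in braces increases with $|S|$. The limit law thus has no mass within distance $\sigma/\{(1-w)\sqrt{2\pi}\}$ of the true value zero.

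### 5.3 Beyond the characterization

In the following propositions $\Theta=\mathbb R^d$ and $\vartheta_0=0$.

**Proposition 3.** Let $d=1$. There are losses of each of the following types whose Bayes estimators are efficient in every regular experiment.

(i) For any $p>1$: a symmetric loss, homogeneous of degree $p$ and not translation invariant, with $\ell(t,h)/|t-h|^p$ uniformly as close to one as desired.

(ii) For any $0<p<1$: a loss $\rho^p$, where $\rho\asymp|t-h|$ is a homogeneous metric that is not projective.

**Proposition 4.** For $d\ge4$ there is a homogeneous metric $\rho\asymp\|t-h\|$ that is not projective, but whose Bayes estimator is efficient in every regular experiment in which $\Sigma$ is a multiple of the identity.

## 6 Discussion

Among the losses of Theorem 1, efficiency in all models forces the tangent loss to be translation invariant when $p>1$. At $p=1$ it allows the bi-Lipschitz solutions of Hilbert's fourth problem. For $p<1$ further solutions appear, and we have not classified them.

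Two other questions remain open. We do not know whether exceptional Fisher matrices can occur for $d=2,3$, and Proposition 4 treats only $p=1$. Also, for metrics that are neither directionally differentiable nor length metrics, our proof shows that (M) is sufficient, but we make no claim of necessity.

---

# Supplement

## A Technical results

### A.1 A conservation law

For a function $\ell$ on $\mathbb R^d\times\mathbb R^d$ and an integer $N\ge1$, define the subdivided loss
$$
\ell_N(a,b)=N^{p-1}\sum_{k=1}^N\ell(a_{k-1},a_k),\qquad a_k=a+\tfrac kN(b-a).
$$
For a Schwartz function $\kappa$ on $\mathbb R$, define the average along a line
$$
A_\kappa\ell(x,u)=\int\ell(x+su-u,\,x+su+u)\,\kappa(s)\,\mathrm ds.
$$
Call $\kappa$ *admissible* if $\hat\kappa$ is supported in $[-1,1]$.

**Lemma 2.** Let $\ell=\rho^p$, where $p\ge1$ and $\rho\lesssim\|t-h\|$ is a metric on $\mathbb R^d$. Suppose that $\ell$ satisfies (2). Then, for every admissible $\kappa$ and every $N$,
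$$
A_{\kappa'}\ell_N=N^{p-1}A_{\kappa'}\ell.\tag{5}
$$

*Proof.* Both sides are continuous, so it suffices to consider almost every $(x,u)$. Put
$$
L(s,r)=\ell(x+(s-r)u,\,x+(s+r)u).
$$
This function is bounded and Lipschitz on $\mathbb R\times[0,1]$. By symmetry of $\ell$, identity (2) reads
$$
\nabla_2\ell(y-v,y)+\nabla_1\ell(y,y+v)=0\quad\text{a.e.}\tag{6}
$$
Substitute $y=x+su$ and $v=2ru$. By the theorems of Rademacher and Fubini, almost every $(x,u)$ satisfies
$$
(\partial_sL+\partial_rL)(s-r,r)+(\partial_sL-\partial_rL)(s+r,r)=0\quad\text{for a.e. }(s,r).
$$
Multiply by a Schwartz function $\psi(s)$ and integrate by parts. For almost every $r\in(0,1)$ and all $\psi$, we get
$$
\int\partial_rL(s,r)\,[\psi(s+r)-\psi(s-r)]\,\mathrm ds=\int L(s,r)\,[\psi'(s+r)+\psi'(s-r)]\,\mathrm ds.\tag{7}
$$
For $0<r\le1$, define $\chi_r$ and $\psi_r$ by
$$
\hat\chi_r(\xi)=i\xi\hat\kappa(\xi)\frac{\sin\xi}{\sin r\xi},\qquad\hat\psi_r(\xi)=\frac{\hat\chi_r(\xi)}{2i\sin r\xi}.
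$$
The singularities at $\xi=0$ are removable, so both transforms are smooth and compactly supported. Comparing Fourier transforms gives
$$
\psi_r(\cdot+r)-\psi_r(\cdot-r)=\chi_r,\qquad\psi_r'(\cdot+r)+\psi_r'(\cdot-r)=-\partial_r\chi_r.
$$
By (7), the locally Lipschitz function $J(r)=\int L(s,r)\chi_r(s)\,\mathrm ds$ has derivative zero almost everywhere. Hence $J(1/N)=J(1)$.

Now $\chi_1=\kappa'$, so $J(1)=A_{\kappa'}\ell(x,u)$. With $c_k=-1+(2k-1)/N$, we have $\sin\xi/\sin(\xi/N)=\sum_{k=1}^Ne^{-i\xi c_k}$. Therefore $\chi_{1/N}=\sum_k\kappa'(\cdot-c_k)$, and $J(1/N)=N^{1-p}A_{\kappa'}\ell_N(x,u)$. ∎

### A.2 A family of metrics

The next lemma is used only for Proposition 4. For $t\ne h$ in $\mathbb R^d$, $d\ge2$, write $h-t=r\omega$ with $r>0$ and $\|\omega\|=1$. Put $m=(t_1+h_1)/2$ and $q=|m|/r$.

**Lemma 3.** Let $a$ be smooth, positive and even on the unit sphere. Let $\Phi\in C^1[0,\infty)$ be convex on $[0,10]$, with $\Phi(0)=0$ and $\Phi'(q)\asymp q(1+q)^{-4}$. Put $f(t,h)=ra(\omega)\Phi(q)$ and $f(t,t)=0$. For all small $\delta>0$, the function $r+\delta f$ is a metric, and it is not projective.

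*Proof.* Let $\tilde f=\Phi(\infty)\,ra(\omega)-f$. Differentiation gives
$$
\|\nabla f\|\lesssim\min(1,q),\qquad\|\nabla\tilde f\|\lesssim(1+q)^{-2}.\tag{8}
$$
For distinct $x,y,z$, write $[g]=g(x,y)+g(y,z)-g(x,z)$. We show that $[f]\ge-C[r]$.

By symmetry, assume $r_1=\|x-y\|\le r_2=\|y-z\|$. Let $\gamma$ be the angle between $y-x$ and $z-y$. The law of cosines gives $[r]\gtrsim r_1\gamma^2$. If $\gamma\ge1$, the claim follows from $[f]\ge f(y,z)-f(x,z)\ge-Cr_1$.

*Collinear triples.* Let $\gamma=0$ and $\lambda=r_1/(r_1+r_2)\le1/2$. Let $q_1,q_2,q$ belong to the pairs $(x,y),(y,z),(x,z)$. Comparing the three midpoints gives
$$
q\le\lambda^2q_1+(1-\lambda)^2q_2,\qquad|q-(1-\lambda)q_2|\le\lambda/2,\qquad\lambda q_1\ge q-1/2.
$$
Moreover, $[f]=(r_1+r_2)a(\omega)D$ with $D=\lambda\Phi(q_1)+(1-\lambda)\Phi(q_2)-\Phi(q)$.

- If $q_1,q_2\le10$, convexity and the first relation give $D\ge\lambda(1-\lambda)\{\Phi(q_1)+\Phi(q_2)\}$.
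- If $q_2\le10<q_1$, convexity and the second relation give $D\ge\lambda\{\Phi(10)-\Phi(1/2)\}$.
- If $q_2>10$, then $4<q\le q_2$ and $q_1\ge3q/2$. Hence $D\ge\lambda\{\Phi(3q/2)-\Phi(q)\}\gtrsim\lambda q_2^{-2}$.

With $s=\min(1,q_1)+q_2$, we conclude that
$$
[f]\gtrsim r_1s^2\quad\text{if }q_2\le10,\qquad[f]\gtrsim r_1q_2^{-2}\quad\text{if }q_2>10.\tag{9}
$$
In particular, $r+\delta f$ is not projective.

*Triples with $0<\gamma<1$.* Rotate $x$ about $y$ into collinear position, along an arc of length $r_1\gamma$. Let $q_1,q_2,q,s$ refer to that position. Along the arc, $\|x-z\|\ge r_2$.

Suppose $q_2\le10$. Along the arc we have $q(x,y)\le q_1+\gamma$ and $q(x,z)\le2q+\gamma\le2s+\gamma$. By (8) and (9),
$$
[f]\ge r_1\{cs^2-C\gamma(s+\gamma)\}\ge-C'r_1\gamma^2.
$$

Suppose $q_2>10$. Then $q(x,y)\gtrsim q_2$ and $q(x,z)\gtrsim q_2$ along the arc. In collinear position $[f]=-[\tilde f]$. So (8) and (9) give, for the original triple,
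$$
-[\tilde f]\ge r_1q_2^{-2}(c-C\gamma)\ge-C'r_1\gamma^2.
$$
Finally, $Cr+ra(\omega)$ is a norm of $h-t$ for large $C$, so $[ra]\ge-C[r]$. Together these bounds prove the claim. ∎

## B Proofs

### B.1 Proofs for Section 2

**Proof of Proposition 1.** Fix a compact set $K$. For $t\in K$ and small $\varepsilon$, we have $\ell^\varepsilon(t,h)\lesssim1+\|h\|^{\bar p}$. If $\varepsilon\|h\|\le\delta_0$, this follows from the local bound in Assumption 1. Otherwise $\ell^\varepsilon(t,h)\lesssim\varepsilon^{-p}(\varepsilon\|h\|)^{\bar p}\le\|h\|^{\bar p}$.

Put $T_n=n^{1/2}(\hat\theta_n-\vartheta_0)$ and $Z_n(t)=\int\ell^{1/\sqrt n}(t,h)\,\mathrm dQ_n(h)$. On the event $\hat\theta_n\in B_{\delta_0}$,
$$
(\|T_n\|-1)_+^p\,Q_n(\|h\|\le1)\lesssim Z_n(T_n)\le Z_n(0).
$$
By (1), both $Z_n(0)$ and $1/Q_n(\|h\|\le1)$ are bounded in probability. Hence $T_n$ is tight.

Take a subsequence along which $\ell^{1/\sqrt n}$ converges to a tangent loss. By (1) and the growth bound,
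$$
\sup_{t\in K}|Z_n(t)-R(t;\Delta_n,\Sigma)|\to0\quad\text{in probability}.
$$
Since $R$ is continuous, every weak limit point $(G,Y)$ of $(T_n,\Delta_n)$ along this subsequence satisfies
$$
G\in\arg\min R(\cdot\,;Y,\Sigma)\quad\text{almost surely}.\tag{10}
$$
Under the hypotheses of (ii), this gives $G=Y$ for every limit point, which is efficiency.

For (i), suppose $\ell^{\varepsilon_k}\to\ell_0$ and put $n_k=\lceil\varepsilon_k^{-2}\rceil$. Since $\ell^{\lambda\varepsilon}(t,h)=\lambda^{-p}\ell^\varepsilon(\lambda t,\lambda h)$, we also have $\ell^{1/\sqrt{n_k}}\to\ell_0$. Efficiency and (10) show that $y$ minimizes $R(\cdot\,;y,\Sigma)$ for almost every $y$. By continuity, it does so for every $y$. ∎

**Proof of Lemma 1.** For almost every $y$, the gradient $V(u)=\nabla_1\ell_0(y,y+u)$ exists for almost every $u$ and has polynomial growth. Fix such a $y$. By dominated convergence, $R(\cdot\,;y,\Sigma)$ is differentiable at $y$, with gradient $\int V\,\mathrm d\mathcal N_d(0,\Sigma)$.

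The map
$$
H\mapsto\int V(u)\,e^{-u^\top Hu/2}\,\mathrm du
$$
is real analytic on the connected cone of positive definite matrices. It vanishes whenever $H^{-1}\in\mathcal S(\ell_0)$, which is a set of positive measure. It therefore vanishes identically.

Differentiating repeatedly at the identity shows that $V$ is orthogonal to every even polynomial in $L^2(\mathcal N_d(0,I))$. Polynomials are dense in this space, so the even part of $V$ vanishes. ∎

### B.2 Proof of Theorem 2

Put $\ell=\rho^p$. This function is symmetric and locally Lipschitz, with $\|\nabla\ell(a,b)\|\lesssim\|a-b\|^{p-1}$. Lemma 1 gives (6).

*Step 1: subdivision.* Each map $(a,b)\mapsto(a_{k-1},a_k)$ is a linear bijection, so the chain rule applies to $\ell_N$ almost everywhere. By (6), the contributions of the inner points cancel:
$$
\nabla_2\ell_N(a,b)=N^{p-1}\nabla_2\ell(a_{N-1},b)\quad\text{a.e.}\tag{11}
$$
As $\ell_N$ is symmetric, we obtain, uniformly in $N$,
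$$
\ell_N(a,b)\lesssim\|a-b\|^p,\qquad\|\nabla\ell_N(a,b)\|\lesssim\|a-b\|^{p-1}.\tag{12}
$$
The triangle inequality and convexity of $s\mapsto s^p$ give $\ell_N\le\ell_{2N}$. Hence $\ell_{2^j}$ increases to a locally Lipschitz function $\ell_*$ that also obeys (12). By construction,
$$
(\ell_*)_N=\ell_*\quad\text{for }N=2^j.\tag{13}
$$
Set $\rho_*=\ell_*^{1/p}\ge\rho$.

*Step 2: local averages do not depend on position.* Let $\kappa$ be admissible. If $p=1$, then (5) says that $A_{\kappa'}(\ell_N-\ell)=0$. If $p>1$, the left side of (5) is bounded in $N$ by (12). Thus $A_{\kappa'}\ell=0$, and then $A_{\kappa'}\ell_N=0$ for all $N$.

Let $g=\ell_N-\ell$; if $p>1$, we also allow $g=\ell$. In each case $A_{\kappa'}g=0$, which means that $A_\kappa g(x+su,u)$ is independent of $s$.

To compare parallel lines, note that for every integer $M\ge1$,
$$
\sum_{k=0}^{M-1}\ell_N\big(x+(2k-1)u,\,x+(2k+1)u\big)=M^{1-p}\,\ell_{MN}\big(x-u,\,x+(2M-1)u\big).
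$$
By (12), this is Lipschitz in $x$ with a constant independent of $M$. After integration against $\kappa$, the same is true of
$$
\sum_{k=0}^{M-1}A_\kappa g(x+2ku,u)=M\,A_\kappa g(x,u).
$$
Letting $M\to\infty$ shows that
$$
A_\kappa g(x,u)\ \text{ does not depend on }x\in\mathbb R^d.\tag{14}
$$

*Step 3: proof of (3).* Fix an admissible $\kappa\ge0$ with $\int\kappa=1$ and $\kappa(0)>0$. By (14), we may define continuous functions
$$
\gamma_N(u)=A_\kappa(\ell_N-\ell)(x,u),\qquad\gamma(u)=A_\kappa(\ell_*-\ell)(x,u).
$$
By Dini's theorem, $\gamma_{2^j}\uparrow\gamma$ locally uniformly.

If a bounded function on $\mathbb R$ has constant convolution with a probability density, that constant is the limit of its means over $[-T,T]$. So $\gamma(u)$ is the mean of $s\mapsto(\ell_*-\ell)(su-u,su+u)$, and likewise for $\gamma_N$. For $N=2^j$, (13) gives $\ell_*-\ell_N=(\ell_*-\ell)_N$. Taking means yields
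$$
\gamma(u)-\gamma_N(u)=N^p\,\gamma(u/N).
$$
The left side tends to zero uniformly on $1\le\|u\|\le2$. Hence $\gamma(u)=o(\|u\|^p)$ as $u\to0$.

The function
$$
s\mapsto\|u\|^{-p}(\ell_*-\ell)(x+su-u,\,x+su+u)
$$
is nonnegative, and by (12) it is Lipschitz uniformly in $x$ and $u$. Its integral against $\kappa$ equals $\gamma(u)/\|u\|^p$. As $\kappa$ is positive near zero, the value at $s=0$ tends to zero as $u\to0$, uniformly in $x$. Since $\rho_*-\rho\le(\ell_*-\ell)^{1/p}$, this proves (3).

*Step 4: the case $p=1$.* We first prove the triangle inequality for $\rho_*$. Put $b_s=b+s(c-b)$. For almost every $(a,b,c)$, formula (11) holds at $(a,b_s)$ for almost every $s$. The triangle inequality for $\rho$ then gives
$$
\frac{\mathrm d}{\mathrm ds}\ell_N(a,b_s)\le\liminf_{j\to\infty}2^j\rho(b_s,b_{s+2^{-j}}).
$$
By Fatou's lemma and continuity of $\rho_*$,
$$
\begin{aligned}
\ell_N(a,c)-\ell_N(a,b)&\le\liminf_j2^j\int_0^1\rho(b_s,b_{s+2^{-j}})\,\mathrm ds\\
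&=\liminf_j2^j\int_0^{2^{-j}}\ell_{2^j}(b_s,b_{s+1})\,\mathrm ds\le\rho_*(b,c).
\end{aligned}
$$
The resulting inequality extends to all $(a,b,c)$ by continuity. Letting $N\to\infty$ along powers of two shows that $\rho_*$ is a metric.

For $N=2^j$ and each subdivision point $a_k$ of $[a,b]$, (13) now gives
$$
\rho_*(a,b)\le\rho_*(a,a_k)+\rho_*(a_k,b)\le\sum_{i=1}^N\rho_*(a_{i-1},a_i)=\rho_*(a,b).\tag{15}
$$
By continuity, $\rho_*$ is projective.

*Step 5: the case $p>1$.* Let $\psi$ be a Schwartz function with compactly supported Fourier transform. For large $N$, the kernel $\psi(\cdot/N)$ is admissible. Apply (14) with this kernel, $g=\ell$ and the vector $u/N$. It shows that
$$
\int\ell(x+su-u/N,\,x+su+u/N)\,\psi(s)\,\mathrm ds
$$
does not depend on $x$. Summing $N$ translates, the same holds for $A_\psi\ell_N(x,u)$, and hence for $A_\psi\ell_*(x,u)$.

Let $\psi$ run through an approximate identity. It follows that $\rho_*(a,b)=\nu(b-a)$ for a continuous even function $\nu$, positive away from zero. By (13), $\nu(2u)=2\nu(u)$. By (3), $2^j\rho(2^{-j}a,2^{-j}b)\to\nu(b-a)$, so $\nu$ is subadditive.

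Thus $\nu$ is midpoint convex, hence convex. The ratio $\nu(\lambda u)/\lambda$ is then monotone in $\lambda>0$ and invariant under doubling, so it is constant. Therefore $\nu$ is a norm.

*Step 6: equality.* If $\rho$ is homogeneous, so is $\rho_*$, and (3) gives $\rho_*=\rho$. If $\rho$ is geodesic, join $a$ to $b$ by points $z_0,\dots,z_{2^j}$ with consecutive distances $2^{-j}\rho(a,b)$. By (3),
$$
\rho_*(a,b)\le\sum_i\rho_*(z_{i-1},z_i)\le(1+o(1))\,\rho(a,b),\qquad j\to\infty.\qquad∎
$$

### B.3 Proofs of Theorem 1 and Proposition 2

**Proof of Theorem 1.** By the Arzelà–Ascoli theorem, every sequence $\varepsilon_k\downarrow0$ has a subsequence producing a tangent loss. Each tangent loss has the form $\ell_0=\rho_0^p$, where $\rho_0\asymp\|t-h\|$ is a metric.

(i) The expression in braces in (M) is nonnegative. By compactness, (M) therefore holds exactly when every tangent loss satisfies
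$$
\ell_0(y-u,y+u)=2^{p-1}\{\ell_0(y-u,y)+\ell_0(y,y+u)\}\quad\text{for all }y,u.\tag{16}
$$
Projective metrics satisfy this for $p=1$, and normed metrics do so for all $p$.

Conversely, if $p=1$, then (16) implies projectivity as in (15). If $p>1$, strict convexity of $s^p$ forces $\rho_0(y-u,y)=\rho_0(y-u,y+u)/2$. Hence
$$
\rho_0(x,x+u)=2^{-j}\rho_0(x,x+2^ju)=\rho_0(0,u)+O(2^{-j}\|x\|).
$$
So $\rho_0$ is translation invariant, and it is normed by the end of Step 5.

(ii) The triangle inequality, convexity and (16) give
$$
\ell_0(t,y-u)+\ell_0(t,y+u)\ge2^{1-p}\ell_0(y-u,y+u)=\ell_0(y,y-u)+\ell_0(y,y+u).
$$
This is (4). If $t\ne y$, the inequality is strict at $u=0$, hence near $u=0$. Integrating against $\mathcal N_d(0,\Sigma)$ shows that $y$ is the unique minimizer of $R(\cdot\,;y,\Sigma)$. Proposition 1(ii) applies.

(iii) Choose a tangent loss $\ell_0$ violating (16). If $\ell$ is directionally differentiable, then $\rho_0$ is homogeneous.

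If $\rho$ is a length metric, take $a=\vartheta_0+\varepsilon t$ and $b=\vartheta_0+\varepsilon h$. There is a point $z$ within $\rho$-distance $\rho(a,b)/2+\varepsilon^2$ of both. Then $\rho(z,\vartheta_0)=O(\varepsilon)$, so $z\in B_{\delta_0}$ for small $\varepsilon$, and $\|z-\vartheta_0\|=O(\varepsilon)$. Passing to the limit shows that $\rho_0$ is geodesic.

In either case, Theorem 2 shows that $\mathcal S(\ell_0)$ has measure zero. Define
$$
\mathcal E=\{\Sigma:\lambda\Sigma\in\mathcal S(\ell_0)\text{ for all }\lambda>0\}.
$$
This is a relatively closed null cone, and so it is empty if $d=1$. Every dilate $\lambda^{-p}\ell_0(\lambda\,\cdot,\lambda\,\cdot)$ is again a tangent loss. By Proposition 1(i), efficiency therefore implies $\Sigma\in\mathcal E$. ∎

**Proof of Proposition 2.** Condition (4) implies efficiency as in (ii) above.

Conversely, convexity and the bound $0\le\ell_0\lesssim\|t-h\|^p$ give the Lipschitz condition of Lemma 1. Suppose $\mathcal S(\ell_0)$ has positive measure. Then, for almost every $(y,u)$, the left side of (4) is a convex function of $t$ with zero gradient at $y$. This gives (4) almost everywhere, and everywhere by continuity. So if (4) fails, $\mathcal S(\ell_0)$ is null, and we define $\mathcal E$ as before. ∎

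### B.4 Proofs for Section 5

**Proof of Proposition 3.** Let $\chi\ge0$ be constant on each interval $(2\pi j,2\pi(j+1))$, $j\ge0$, and decay exponentially. If $p>1$, let it vanish on $(0,2\pi)$. With $r=|h-t|$, define
$$
e(t,h)=\operatorname{sgn}(h-t)\int_0^\infty\chi(\xi r)\,\frac{\sin\xi h-\sin\xi t}{\xi^{1+p}}\,\mathrm d\xi,\qquad k(w)=\int_0^\infty\chi(\xi)\,\frac{\cos\xi w}{\xi^p}\,\mathrm d\xi.
$$
The function $e$ is symmetric, homogeneous of degree $p$, and unchanged under $(t,h)\mapsto(-t,-h)$. Moreover, $|e|\le k(0)r^p$ and $|k|\le k(0)$. Put $\ell=r^p-\delta e$, where $0<\delta k(0)\le\min(1,p)/2$.

The jumps of $\chi(\xi r)$ occur where $\xi r\in2\pi\mathbb Z$. At these points $\sin\xi h=\sin\xi t$, so differentiation produces no boundary terms:
$$
\partial_t\ell(t,h)=\operatorname{sgn}(t-h)\,r^{p-1}\{p-\delta k(t/r)\}.\tag{17}
$$
If $\varphi$ is the density of $\mathcal N(0,\sigma^2)$, it follows that
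$$
\partial_tR(t;y,\sigma^2)=\int_0^\infty r^{p-1}\{p-\delta k(t/r)\}\{\varphi(t-y-r)-\varphi(t-y+r)\}\,\mathrm dr.
$$
This has the sign of $t-y$. By Proposition 1(ii), $\ell$ gives efficiency in every regular experiment.

For (i), take $\chi=\mathbb 1_{(2\pi,4\pi)}$ and $\delta$ small. Since $k$ is not constant, (17) shows that $\ell$ is not translation invariant.

For (ii), take
$$
\chi(\xi)=\frac{e^{-2\pi\eta\lfloor\xi/2\pi\rfloor}}{\Gamma(1-p)\sin(\pi p/2)}
$$
with $\eta>0$ small. Below, constants depend only on $p$, and $o(1)$ refers to $\eta\to0$, uniformly in the other variables.

The function $\xi^{-p}(e^{-2\pi\eta\lfloor\xi/2\pi\rfloor}-e^{-\eta\xi})$ has $L^1$-norm and total variation $O(\eta^p)$. Indeed, the $j$-th interval contributes $O(\eta(1+j)^{-p}e^{-2\pi\eta j})$ to each. Hence
$$
k(w)=\frac{\operatorname{Re}(\eta-iw)^{p-1}}{\sin(\pi p/2)}+O\Big(\frac{\eta^p}{1+|w|}\Big).
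$$
In particular,
$$
k(w)\asymp(\eta+|w|)^{p-1},\qquad k(w)=(1+o(1))|w|^{p-1}\ \text{ for }|w|\ge\eta^{1/2}.\tag{18}
$$

Let $\mu(\mathrm dx)=|x|^{p-1}\mathrm dx$. For $t<h$, (17) gives $e(t,h)=\int_t^h(h-x)^{p-1}k(x/(h-x))\,\mathrm dx$. The set $|x|\le\eta^{1/2}r$ carries a fraction $o(1)$ of $\mu[t,h]$. So (18) yields
$$
g(t,h):=\frac{e(t,h)}{r^p}=(1+o(1))\frac{\mu[t,h]}{r^p}\asymp\Big(1+\frac{|t|}r\Big)^{p-1}.\tag{19}
$$

By (17), $\rho=\ell^{1/p}$ increases when the interval between its arguments is enlarged. It thus suffices to prove $\rho(a,b)<\rho(a,z)+\rho(z,b)$ for $a<z<b$. By reflection, assume $z-a\le b-z$.

For $x\in[a,z]$, (19) gives $g(x,b)\asymp g(a,b)$, and (17) gives
$$
-\partial_x\rho(x,b)=\{1-\delta g(x,b)\}^{1/p-1}\Big\{1-\frac\delta p\,k\Big(\frac x{b-x}\Big)\Big\}.
$$
Let $\bar k$ be the average of $k(x/(b-x))$ over $[a,z]$. Integration and Bernoulli's inequality show, for some $c>0$, that
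$$
\frac{\rho(a,b)-\rho(z,b)}{z-a}\le1-\frac\delta p\bar k-c\delta\,g(a,b),\qquad\frac{\rho(a,z)}{z-a}\ge1-\frac\delta p\,g(a,z).
$$
Since $g(a,z)\lesssim g(a,b)$ by (19), it remains to show $\bar k\ge(1-o(1))\,g(a,z)$.

If $|x|\le\eta^{1/4}(b-a)$ throughout $[a,z]$, then $\bar k\gtrsim\eta^{(p-1)/4}\to\infty$, whereas $g\lesssim1$. Otherwise, the set $|x|\le\eta^{1/2}(b-a)$ carries a fraction $o(1)$ of $\mu[a,z]$. Then (18) and $b-x\ge z-a$ give
$$
\bar k\ge(1-o(1))\frac{\mu[a,z]}{(z-a)^p}=(1-o(1))\,g(a,z).\qquad∎
$$

**Proof of Proposition 4.** We use the notation of Section A.2, with $u=h-t$. Let $\mathrm d\omega$ be the uniform probability measure on the sphere.

*Step 1: a building block.* Let $a_1=1$. Let $a_2$ be a smooth positive even function of $\omega_1$, with $\int a_2\,\mathrm d\omega=1$ and $\int a_2\omega_1^2\,\mathrm d\omega>2/3$. Define the smooth functions
$$
\tau_i(r)=\frac2r\int a_i\,\omega_1\sin\frac{r\omega_1}2\,\mathrm d\omega,\qquad\nu_i(r)=\int a_i\cos\frac{r\omega_1}2\,\mathrm d\omega.
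$$
Then $\nu_i(0)=1$, $\tau_1(0)=1/d$ and $\tau_2(0)>2/3$. So $\tau_1\nu_2\ne\tau_2\nu_1$ on some interval $[0,r_0]$.

Let $\zeta$ be a smooth cutoff supported in $[0,r_0)$ and equal to one near zero. For a large constant $L$, put
$$
\alpha(r)=\zeta(r)\,Lre^{-Lr},\qquad\beta(r)=\tfrac12\{(d+1)\alpha(r)+r\alpha'(r)\}.
$$
Define $\phi_1,\phi_2$, supported in $[0,r_0]$, by $\sum_i\tau_i\phi_i=\alpha$ and $\sum_i\nu_i\phi_i=\beta$. Set
$$
F(r\omega)=r\sum_ia_i(\omega)\phi_i(r),\qquad b(t,h)=(1-\cos m)\,F(u).
$$

We claim that $u\mapsto\nabla_1b(t,t+u)$ has mean zero on every sphere about the origin. Since $F$ is even in each coordinate, this is clear for components $2,\dots,d$. The part of the first component that is even in $u_1$ equals
$$
\sin(t_1)\,\big\{\cos(u_1/2)F-\partial_{u_1}\big(\sin(u_1/2)F\big)\big\}.
$$
By the divergence theorem, the integral of the expression in braces over $\|u\|\le r$ is proportional to
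$$
\int_0^rs^d\beta(s)\,\mathrm ds-\tfrac12r^{d+1}\alpha(r)=0.
$$
Differentiating in $r$ proves the claim.

*Step 2: superposition of scales.* Define
$$
f(t,h)=\int_0^\infty b(\xi t,\xi h)\,\frac{\mathrm d\xi}{\xi^2}=\sum_ira_i(\omega)\Phi_i(q),\qquad\Phi_i(q)=\int_0^\infty(1-\cos sq)\,\phi_i(s)\,\frac{\mathrm ds}s.
$$
We have $\|\nabla_1b\|\lesssim r\,\mathbb 1_{\{r\le r_0\}}$. Hence $\nabla_1f$ is bounded, and by Fubini's theorem its spherical means also vanish.

*Step 3: the triangle inequality.* As $L\to\infty$, the functions $\phi_i(\cdot/L)$ converge in the Schwartz topology of $[0,\infty)$ to
$$
\phi_1^\infty=\frac{\tau_2(0)\beta^\infty-\alpha^\infty}{\tau_2(0)-\tau_1(0)},\qquad\phi_2^\infty=\frac{\alpha^\infty-\tau_1(0)\beta^\infty}{\tau_2(0)-\tau_1(0)}.
$$
Here $\alpha^\infty(s)=se^{-s}$, and $\beta^\infty$ is obtained from $\alpha^\infty$ as $\beta$ is from $\alpha$.

The sine transform of $\alpha^\infty$ is $\Psi(v)=2v/(1+v^2)^2$. That of $\beta^\infty$ is $(d\Psi-v\Psi')/2$, which lies between $\frac{d-1}2\Psi$ and $\frac{d+3}2\Psi$. For $d\ge4$,
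$$
\tau_2(0)\,\frac{d-1}2>1>\tau_1(0)\,\frac{d+3}2.
$$
So the sine transforms of $\phi_1^\infty$ and $\phi_2^\infty$ are both comparable to $\Psi$.

A Schwartz function on $[0,\infty)$ that vanishes at zero has sine transform bounded by a Schwartz seminorm times $\Psi$. For $v\le1$ this follows from $|\sin sv|\le sv$, and for $v>1$ from three integrations by parts. For large $L$, the sine transforms $\Psi_{i,L}$ of $\phi_i(\cdot/L)$ are therefore comparable to $\Psi$. Their derivatives converge uniformly to continuous functions that are positive at zero.

Since $\Phi_i'(q)=L^{-1}\Psi_{i,L}(q/L)$, each $\Phi_i$ satisfies the hypotheses of Lemma 3 once $L$ is large. Averaging the two resulting metrics shows that $\rho=r+\delta f$ is a homogeneous bi-Lipschitz metric for small $\delta$, and that it is not projective.

*Step 4: the Gaussian risk.* By homogeneity, it suffices to consider $\Sigma=I$. Let $Z$ be standard normal. Step 2 gives $\mathbb E\,\nabla_1f(t,t+Z)=0$. Since $\nabla_1f$ is bounded,
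$$
\|\mathbb E\,\nabla_1f(t,y+Z)\|\lesssim\|\mathcal N_d(y,I)-\mathcal N_d(t,I)\|_{\mathsf{TV}}\lesssim\min(1,\|t-y\|).
$$
On the other hand, $\mathbb E\|t-y-Z\|$ is a smooth convex function of $\|t-y\|$, with zero first derivative and positive second derivative at zero. Its radial derivative is thus at least $c\min(1,\|t-y\|)$.

For small $\delta$, the risk $R(\cdot\,;y,I)$ consequently increases strictly along every ray from $y$. Proposition 1(ii) completes the proof. ∎
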